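\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Hub}{\mathsf H}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Phase Transition in Polygonal Unadjusted Langevin Algorithms:\\
The price of taming and boosting on convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TheoPouLa algorithm of Lim and Sabanis passes each coordinate of a stochastic gradient through a nonlinear taming and boosting rule. We show that this can make the algorithm exponentially slow on strongly convex problems, where the Langevin diffusion mixes in time $O(\log d)$. Consider $L$-smooth convex losses, weight decay $m$, and a rule whose slope varies between $k$ and $K$ over the range of the gradients. The worst-case mixing time jumps from $O(\log d)$ to $e^{\Theta(d)}$ when $m$ falls below
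\[
m_*=\frac{L(K-k)^2}{8(K+k)},
\]
up to a window whose relative width vanishes with the learning rate. Slow mixing persists with exact gradients, although the noiseless iteration then converges linearly. For TheoPouLa with learning rate $\lambda$ and small $m/\lambda$, a ridge-regularized Huber regression needs $\exp(\Omega(\lambda d/m))$ iterations, and the order of this exponent is optimal. Every nonlinear concave rule has such an example.
\end{abstract}

\section{Introduction}

Many learning tasks take the form of the regularized problem
\begin{equation}\label{eq:u}
\text{minimize}\quad u(\theta):=\E[F(\theta,X)]+\frac{\eta}{2(r+1)}|\theta|^{2(r+1)},\qquad\theta\in\R^d,
\end{equation}
where $X$ represents the data, $\eta\in(0,1)$ and $r\ge0$. Langevin-based algorithms approach it by discretizing the stochastic differential equation (SDE) $\mathrm dZ_t=-\nabla u(Z_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t$, whose invariant law is $\pi_\beta\propto e^{-\beta u}$. The basic example is stochastic gradient Langevin dynamics (SGLD) \cite{WT}.

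To deal with exploding and vanishing gradients, Lim and Sabanis \cite{LS} introduced polygonal unadjusted Langevin algorithms. Their main algorithm, TH$\varepsilon$O POULA or TheoPouLa, is
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n-\lambda\varphi\big(G(\theta_n,X_{n+1})\big)
-\frac{\lambda\eta|\theta_n|^{2r}}{1+\sqrt\lambda|\theta_n|^{2r}}\,\theta_n+\sqrt{2\lambda/\beta}\,\xi_{n+1}.
\end{equation}
Here $G=\nabla_\theta F$, the $X_n$ are independent copies of $X$, and the $\xi_n$ are independent standard Gaussian vectors, independent of the data. The \emph{rule} $\varphi$ acts on each coordinate and equals
\begin{equation}\label{eq:rule}
\varphi_{\lambda,\varepsilon}(g)=\frac{g}{1+\sqrt\lambda|g|}\Big(1+\frac{\sqrt\lambda}{\varepsilon+|g|}\Big),\qquad0<\varepsilon<1.
\end{equation}
The first denominator tames large gradients and the second factor boosts small ones. For sufficiently large $r$, the main estimate of \cite{LS} is
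\begin{equation}\label{eq:LS}
W_1(\mathcal L(\theta_n),\pi_\beta)\le C_1\sqrt\lambda+C_2e^{-C_0\lambda n}.
\end{equation}
Its constants depend exponentially on $d$, and Lim and Sabanis trace this dependence to the contraction estimate for the SDE. They close by suggesting that better taming and boosting functions could improve the method.

This raises two questions. If the SDE forgets its initial value quickly, does the algorithm do so too? And how far can $\varphi$ depart from a linear function before this fails? We answer both in the most favourable setting, where $F$ is convex and $r=0$. This choice of $r$ is the weight decay used in the main experiments of \cite{LS}, and the SDE then contracts at rate $\eta$ in every dimension.

Section~\ref{sec:main} states the results and Section~\ref{sec:comp} compares them with earlier work. Section~\ref{sec:proofs} derives them from lemmas that are proved in the appendices.

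\subsection{Related work: tamed Langevin algorithms and mixing times}

Coordinate-wise taming of Langevin algorithms appears in \cite{TULA}. Error bounds have since been extended to discontinuous stochastic gradients \cite{LNSZ} and to subgradients \cite{LMS}. These are upper bounds on the distance to the target. Altschuler and Talwar \cite{AT} separated the bias of the untamed algorithm from its mixing time, and determined the latter for convex potentials. On the negative side, nonlinear functions of a sampled gradient are known to change the mean drift. See \cite{KRSJ} for sign descent and \cite{ZC} for tamed SGLD. We know of no earlier exponential lower bound or threshold for the mixing time of an element-wise tamed algorithm on a strongly convex problem.

\subsection{Our contributions}

\begin{itemize}
\item We locate the boundary between logarithmic and exponential worst-case mixing, with its exact constant, for every concave rule. The boundary does not depend on the temperature.
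\item We show that slow mixing does not require sampling error in the gradient. We construct deterministic convex losses on which the injected Gaussian noise traps TheoPouLa, and we prove an upper bound with a matching exponent.
\item We show that a different concave rule cannot repair this. Only linear rules mix rapidly at every weight decay, even if gradients are exact.
\end{itemize}

\section{The Mixing Time of TH$\varepsilon$O POULA}\label{sec:main}

\subsection{Preliminaries and Assumptions}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The Huber function $\Hub_w$ is defined by $\Hub_w(0)=0$ and $\Hub_w'(y)=\max\{-1,\min\{1,y/w\}\}$. We use four standard facts:
\begin{itemize}
\item Pinsker's inequality $\TV\le\sqrt{\KL/2}$;
\item the Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\KL}$;
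\item Gaussian concentration: $\E e^{a(f(\xi)-\E f(\xi))}\le e^{a^2\mathrm{Lip}(f)^2/2}$ for $a\in\R$;
\item cocoercivity: if $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $L\ip{x-y}{\nabla f(x)-\nabla f(y)}\ge|\nabla f(x)-\nabla f(y)|^2$.
\end{itemize}

The regularization term in \eqref{eq:alg} is $-\lambda m_n\theta_n$ with $0\le m_n\le m$, where
\[
m:=\frac{\eta}{1+\sqrt\lambda}\quad\text{if }r=0,\qquad m:=\frac\eta{\sqrt\lambda}\quad\text{if }r>0.
\]
For $r=0$ we have $m_n=m$. We take $r=0$ except where we explicitly allow $r\ge0$.

\begin{assumption}\label{ass:rule}
The rule $\varphi$ is odd and nondecreasing, it is concave on $[0,\infty)$, and $K:=\varphi'(0)\in(0,\infty)$. Moreover $\lambda\le1/4$ and $\omega:=\lambda(m+KL)<1$, with $L>0$ as in the next assumption.
\end{assumption}

\begin{assumption}\label{ass:loss}
For every $x$, the loss $F(\cdot,x)$ is convex, $G(\cdot,x)$ is $L$-Lipschitz and $|G(\cdot,x)|_\infty\le1$.
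\end{assumption}

Let $k$ be the left derivative of $\varphi$ at $1$. All difference quotients of $\varphi$ on $[-1,1]$ then lie in $[k,K]$.

\begin{remark}\label{rem:rule}
For $\lambda\le1/4$, the rule \eqref{eq:rule} has the shape required by Assumption~\ref{ass:rule}, with $K=1+\sqrt\lambda/\varepsilon$. It satisfies $|\varphi_{\lambda,\varepsilon}(g)-g|\le\sqrt\lambda$ on $[-1,1]$. Other admissible rules include the identity, coordinate-wise clipping and $g/(1+\lambda|g|)$.
\end{remark}

\begin{remark}\label{rem:moment}
Let $R:=(1+K)\sqrt d/m+\sqrt{2d/(\beta m)}$. Under the two assumptions, $\sup_n\E|\theta_n|\le R$ whenever $|\theta_0|_\infty\le1/m$. The transition kernel $P$ of \eqref{eq:alg} has a unique invariant law $\Pi$, and $\int|\theta|\,\Pi(\mathrm d\theta)\le R$.
\end{remark}

The cube $|\theta|_\infty\le1/m$ contains the minimizer of $u$ for every admissible loss. Define the mixing time
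\[
T(F):=\min\Big\{n:\ \sup_{|\theta|_\infty\le1/m}\TV\big(P^n(\theta,\cdot),\Pi\big)\le\tfrac14\Big\}.
\]
Let $T_d$ be its supremum over all losses and data laws satisfying Assumption~\ref{ass:loss} in dimension $d$. Let $T_d^{\rm ex}\le T_d$ be the supremum over losses that do not depend on $x$, for which the gradient is exact. Finally, set $\ell_d:=\log(\beta mR^2)$. Then $\ell_d\ge\log2$, and $\ell_d=\log d+O(1)$ when the other parameters are fixed.

\subsection{Mechanism of the slowdown}

This subsection is informal, apart from Remark~\ref{rem:noiseless}.

With sampled gradients, the Jacobian of the mean update contains $\E[D\nabla^2F]$, where $D$ is the diagonal matrix of slopes of $\varphi$. Both factors are positive semidefinite, but their average product can have a negative eigenvalue. If this eigenvalue outweighs the weight decay, the minimizer becomes repelling. With exact gradients there is no such deterministic instability.

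\begin{remark}\label{rem:noiseless}
Let both assumptions hold, and suppose that $F$ does not depend on $x$. If the Gaussian term is removed from \eqref{eq:alg}, the iteration converges linearly to a point that does not depend on $\theta_0$.
\end{remark}

The second mechanism is therefore driven by the noise. Consider a valley in the plane that is oblique to the axes, with one steep wall and one shallow wall. The noise throws the iterate against both walls. Since $\varphi$ reduces the larger gradient coordinate by a larger factor, each push back has a component along the valley. The two walls do not cancel, and the iterate drifts along the valley floor.

We take many copies of this valley and add one convex term, through which their average position decides which wall is the steep one. A displacement in either direction then sustains itself.

\subsection{Mixing Analysis}

\begin{theorem}\label{thm:threshold}
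Let Assumption~\ref{ass:rule} hold and set $m_*:=\dfrac{L(K-k)^2}{8(K+k)}$.
\begin{enumerate}
\item[(i)] If $\Delta:=m-m_*/(1-\omega)>0$, then $T_d\le C\ell_d/(\lambda\Delta)$ for all $d$.
\item[(ii)] If $m<m_*$, then for every $\beta>0$,
\[
0<\liminf_{d\to\infty}\frac{\log T_d}{d}\le\limsup_{d\to\infty}\frac{\log T_d}{d}<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:linear}
Let Assumption~\ref{ass:rule} hold. If $T_d=e^{o(d)}$, then $1-k/K\le4\sqrt{m/(KL)}$.
\end{corollary}

Thus, when the condition number $KL/m$ is large, a rule that always mixes rapidly is almost a constant multiple of the identity on the range of the gradients.

\begin{remark}
For TheoPouLa with fixed $\varepsilon$ and $\lambda\to0$,
\[
m_*=\frac{L\lambda}{16}\Big(\frac1\varepsilon+2-\frac{\varepsilon}{(1+\varepsilon)^2}\Big)^2\big(1+O(\sqrt\lambda)\big).
\]
The critical learning rate is therefore of order $\varepsilon^2\eta/L$ when $\eta/L$ is small, whereas SGLD mixes rapidly for learning rates up to order $1/L$. The values $\lambda=\varepsilon=0.1$ and $\eta=5\times10^{-4}$ used in \cite{LS} give $m_*\approx0.35L$ and $m\approx3.8\times10^{-4}$. They fall under (ii) for every $L\in[0.002,2]$. This is a worst-case statement and says nothing about the networks trained there.
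\end{remark}

We now turn to exact gradients. For TheoPouLa, define
\[
\Lambda:=\frac{\lambda}{K^2m}\min\Big\{\beta,\ \frac{L^2}{\beta\varepsilon^4}\Big\}.
\]

\begin{theorem}\label{thm:exact}
Let $\varphi=\varphi_{\lambda,\varepsilon}$ and $r\ge0$, and let Assumption~\ref{ass:rule} hold. If $\Lambda\ge C$, then for every $d\ge2$ there exist
\begin{itemize}
\item an even, deterministic loss $F$ satisfying Assumption~\ref{ass:loss}, which is a positive combination of $\lfloor d/2\rfloor+1$ Huber functions of linear forms,
\item an initial value with $|\theta_0|_\infty\le1/m$, and
\item an open half-space $\mathcal H$ whose boundary contains the minimizer $0$ of $u$,
\end{itemize}
such that
\[
\Pp\Big(\theta_n\in\mathcal H\ \text{ and }\ |\theta_n|^2\ge\frac{c\Lambda d}{\beta m}\ \text{ for all }n\le e^{c\Lambda d}\Big)\ge\frac9{10}.
\]
\end{theorem}

For $r\ge1/2$, this example satisfies the assumptions of \cite{LS} on the loss and the initial value. For $r=0$, the excess risk stays above $c\Lambda d/\beta$ throughout this period, while its mean under $\pi_\beta$ is at most $d/\beta$.

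\begin{corollary}\label{cor:order}
Let $\varphi=\varphi_{\lambda,\varepsilon}$ and let Assumption~\ref{ass:rule} hold. If $\Lambda\ge C$ and $d\ge2$, then
\[
e^{c\Lambda d}\ \le\ T_d^{\rm ex}\ \le\ T_d\ \le\ \frac{C\ell_d}{\lambda m}\,e^{17\beta\lambda d/m}.
\]
For fixed $\beta,\varepsilon,L$, both exponents are of order $\lambda d/\eta$. If $\lambda\le\varepsilon^2$ and $\beta\le L/\varepsilon^2$, they agree up to an absolute constant.
\end{corollary}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass:rule} hold, and suppose that $\varphi$ is not linear on $[-1,1]$. There are $m_0,c_0>0$, depending only on $\varphi,\beta,L$, such that $T_d^{\rm ex}\ge e^{c_0d/m}$ whenever $m\le m_0$ and $d\ge2$.
\end{theorem}

If $\varphi$ is linear on $[-1,1]$, then $m_*=0$ and Theorem~\ref{thm:threshold}(i) applies at every weight decay. The hypothesis of Theorem~\ref{thm:all} is therefore necessary.

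\section{Comparison with Other Results on Langevin-based Algorithms}\label{sec:comp}

Our results do not contradict \eqref{eq:LS}, because the distance between the trap and $\pi_\beta$ can be absorbed into $C_1\sqrt\lambda$. They show that this term is more than a fixed bias: it can retain the initial value for exponentially many iterations. In particular, \eqref{eq:LS} cannot be strengthened to convergence towards the algorithm's own equilibrium at the rate of the SDE with a subexponential prefactor, even for strongly convex objectives.

For linear $\varphi$, Theorem~\ref{thm:threshold}(i) recovers the logarithmic mixing time of \cite{AT} for strongly convex potentials. Our passage from contraction to total variation (Lemma~\ref{lem:shift}) is a version of the shifting argument of \cite{FMTT,AT}. What is new is the threshold and its sharpness.

Zhou and Chen \cite{ZC} analyse the mean shift caused by a denominator that depends on the sampled gradient, and point out that it disappears when the denominator depends only on the state. Theorem~\ref{thm:threshold}(ii) determines when a shift of this kind destroys rapid mixing. In Theorems~\ref{thm:exact} and~\ref{thm:all} the denominators depend only on the state, so this source of error is absent, and mixing is still exponentially slow.

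Bou-Rabee \cite{BR} proves lower bounds for splittings of kinetic Langevin dynamics on strongly convex potentials, using attracting cycles of the noiseless heavy-ball recursion. By Remark~\ref{rem:noiseless}, no such cycle exists for \eqref{eq:alg} with exact gradients.

Rectification of noise, including its spontaneous onset in coupled systems, is familiar in the physics of ratchets; see \cite[Section~9]{Rei}. We borrow that picture. The function $\Theta$ below is an instance of the classical perturbed test function method \cite{Kus}.

\section{Overview of the Proofs}\label{sec:proofs}

\subsection{Auxiliary processes}\label{sec:aux}

This subsection builds the exact-gradient example, and allows any $r\ge0$. Set
\[
\sigma:=\sqrt{\frac L{\beta K}},\qquad h:=\lambda KL,\qquad\mu:=\frac m{KL},\qquad\phi(g):=\frac{\varphi(\sigma g)}{K\sigma}.
\]
For a loss $F(\theta)=(\sigma^2/L)\,U(L\theta/\sigma)$, the process $x_n:=L\theta_n/\sigma$ satisfies
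\begin{equation}\label{eq:x}
x_{n+1}=(1-h\mu_n)x_n-h\phi(\nabla U(x_n))+\sqrt{2h}\,\xi_{n+1},
\end{equation}
where $\mu_n\in[0,\mu]$ is a function of $x_n$. We have $h\le1$ and $h\mu\le1$. Let $(\mathcal F_n)$ be the natural filtration. The function $\phi$ is $1$-Lipschitz, and its gain $A(g):=\phi(g)/g$ is continuous and nonincreasing on $[0,\infty)$, with $A(0):=1$.

For $q>0$ and a standard normal variable $\zeta$, define
\[
w:=20q,\qquad\kappa_q:=\frac{14q}{\Pp(\sqrt{10}\,\zeta\ge7q+1)},\qquad\gamma_q:=\tfrac15e^{-\kappa_q(2w+1)}.
\]
We use numbers $p,q,\delta$ such that
\begin{equation}\label{eq:N}
0<p\le q/2,\qquad A(q)-A(2q)\ge\delta>0,\qquad1-A(2p)\le\gamma_q\delta.
\end{equation}
Thus the rule is nonlinear at scale $q$, and much less so at scale $p$. Note that $\delta\le1$. Put
\[
\nu:=p\gamma_q\delta,\qquad\alpha:=\nu/12,\qquad M:=\nu/(2\mu).
\]

Split the first $2N$ coordinates, where $N=\lfloor d/2\rfloor$, into blocks $z^1,\dots,z^N\in\R^2$. With the orthogonal vectors $\be=(2,-1)$ and $\bff=(1,2)$, let
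\[
s^j:=\ip{\be}{z^j},\qquad t^j:=\ip{\bff}{z^j},\qquad y^j:=\frac{q-p}2s^j+\alpha t^j.
\]
A bar denotes the average over $j$. The loss is
\begin{equation}\label{eq:U}
U(x):=\frac{q+p}2\sum_{j=1}^N\Hub_w(s^j)+N\,\Hub_{qw}(\bar y).
\end{equation}
It is even and convex. The gradients of its two terms have Lipschitz constants at most $5q/w=1/4$ and $5q^2/(qw)=1/4$, and $|\nabla U|_\infty\le2q+2\alpha\le2q+p$. We start from the point $x_0$ with all blocks equal to $M\bff/5$, and with last coordinate $0$ if $d$ is odd. Then $|x_0|_\infty\le p/\mu$. Consequently, $F$ satisfies Assumption~\ref{ass:loss} and $|\theta_0|_\infty\le1/m$, provided that
\begin{equation}\label{eq:adm}
\sigma(2q+p)\le1,\qquad\sigma pK\le1.
\end{equation}

The variable $s^j$ runs across the $j$th valley and $t^j$ runs along it. The drift of $t^j$ changes sign with $s^j$, so we correct it. Define a convex function $\Gamma$ by
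\[
\Gamma(0)=0,\qquad\Gamma'(s)=\gamma_q\delta\exp\big(\kappa_q\min\{(s+w)_+,\,2w+1\}\big),
\]
and let $\Theta^j:=t^j+\Gamma(s^j)$. Then $\gamma_q\delta\le\Gamma'\le\delta/5$.

\subsection{Primary estimates}

Assumption~\ref{ass:rule} is in force throughout. The first three lemmas give upper bounds under Assumption~\ref{ass:loss}, with $r=0$. Write $\Psi_x(\theta):=(1-\lambda m)\theta-\lambda\varphi(G(\theta,x))$.

\begin{lemma}\label{lem:contract}
Each map $\Psi_x$ is Lipschitz with constant $1-\lambda\big(m-m_*/(1-\omega)\big)$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $0<\lambda\Delta\le1$ and $b\ge0$. Suppose that $|\Psi_x(\theta)-\Psi_x(\theta')|\le(1-\lambda\Delta)|\theta-\theta'|+\lambda b$ for all $x,\theta,\theta'$. Then, with $n_0=\lceil1/(\lambda\Delta)\rceil$ and any $n\ge0$,
\[
\KL\big(P^{n+n_0}(\theta,\cdot)\,\big|\,P^{n+n_0}(\theta',\cdot)\big)\le2\beta\Delta\big(e^{-\lambda\Delta n}|\theta-\theta'|+b/\Delta\big)^2.
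\]
\end{lemma}

\begin{lemma}\label{lem:upper}
If $|\varphi(g)-ag|\le\mathcal E$ on $[-1,1]$ for some $a\in[0,K]$, then $T_d\le\dfrac{C\ell_d}{\lambda m}\,e^{17\beta\mathcal E^2d/m}$.
\end{lemma}

The next two lemmas concern the process \eqref{eq:x} with the loss \eqref{eq:U}, for any $r\ge0$.

\begin{lemma}\label{lem:drift}
Let \eqref{eq:N} hold and let $\mu\le\min\{1/20,\ p\gamma_q/(w+1)\}$. On the event $\{\bar y_n\ge qw\}$,
\[
\E[\bar\Theta_{n+1}\mid\mathcal F_n]\ge(1-h\mu_n)\bar\Theta_n+h\nu.
\]
\end{lemma}

\begin{lemma}\label{lem:trap}
Let \eqref{eq:N} hold. There are $c',C'>0$, depending only on $p$ and $q$, such that if $\delta^2/\mu\ge C'$, then
\[
\Pp\Big(\bar y_n>0\ \text{ and }\ |x_n|^2\ge c'\delta^2d/\mu^2\ \text{ for all }n\le e^{c'\delta^2d/\mu}\Big)\ge\frac9{10}.
\]
\end{lemma}

All five lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proofs of main results}

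The lower bounds share one observation. If $P$ commutes with $\theta\mapsto-\theta$, then $\Pi$ is symmetric by uniqueness. An open half-space $\mathcal H$ with $0$ on its boundary then has $\Pi(\mathcal H)\le1/2$. Hence, for $|\theta_0|_\infty\le1/m$,
\begin{equation}\label{eq:sym}
\Pp(\theta_n\in\mathcal H)\ge9/10\ \text{ for all }n\le n_*\quad\Longrightarrow\quad T(F)>n_*.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:threshold}}]
(i) Apply Lemmas~\ref{lem:contract} and~\ref{lem:shift} with $b=0$, followed by Pinsker's inequality, and integrate over $\theta'\sim\Pi$. Since $\Delta\le m$, Remark~\ref{rem:moment} gives
\[
\TV\big(P^{n+n_0}(\theta,\cdot),\Pi\big)\le2R\sqrt{\beta m}\,e^{-\lambda\Delta n}\qquad\text{for }|\theta|_\infty\le1/m.
\]
This proves (i).

(ii) The upper bound is Lemma~\ref{lem:upper} with $a=0$ and $\mathcal E=K$. For the lower bound, choose a point $g_1\in(0,1)$ at which $\varphi$ is differentiable, so close to $1$ that $k_1:=\varphi'(g_1)$ satisfies
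\begin{equation}\label{eq:k1}
m<\frac{L(K-k_1)^2}{8(K+k_1)}.
\end{equation}
Let $v:=\frac{K-k_1}{2(K+k_1)}$. Let $X$ have independent coordinates, each equal to $0$ with probability $(1-v)/2$ and to each of $\pm g_1$ with probability $(1+v)/4$. Set $V^{(i)}=-1$ if $X^{(i)}=0$, and $V^{(i)}=1$ otherwise. Then
\[
\E V^{(i)}=v,\qquad\varphi'(X^{(i)})=\frac{K+k_1}2-\frac{K-k_1}2V^{(i)},\qquad
\E\big[\varphi'(X^{(i)})V^{(i)}\big]=-\frac{K-k_1}4.
\]
Since $\E\varphi(X^{(i)})=0$, it follows that
\[
a_\iota:=-\frac1m\E\varphi\big(X^{(i)}+\iota V^{(i)}\big)=\iota\,\frac{K-k_1}{4m}+o(\iota)\qquad\text{as }\iota\downarrow0.
\]
By \eqref{eq:k1}, we can fix $\iota\in(0,1-g_1]$, independent of $d$, such that $va_\iota>\iota/L$ and $a_\iota\le1/m$. Define
\[
F(\theta,X):=\ip X\theta+\iota\,\Hub_{\iota d/L}\big(\ip V\theta\big).
\]
This loss satisfies Assumption~\ref{ass:loss}, because $|V|^2=d$. Also $G(-\theta,-X)=-G(\theta,X)$ and $X$ is symmetric, so $P$ commutes with $\theta\mapsto-\theta$. Finally, $G(\theta,X)=X+\iota V$ whenever $\ip V\theta\ge\iota d/L$.

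Start from $\theta_0=\tilde\theta_0=a_\iota(1,\dots,1)$, and let
\[
\tilde\theta_{n+1}=(1-\lambda m)\tilde\theta_n-\lambda\varphi(X_{n+1}+\iota V_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1}.
\]
For every $n$, the coordinates of $\tilde\theta_n$ are independent and have mean $a_\iota$. Each is the sum of a variable bounded by $(1+K)/m$ and a centred Gaussian of variance at most $2/(\beta m)$. They are therefore sub-Gaussian uniformly in $n$ and $d$. The variables $V^{(i)}_{n+1}\tilde\theta_n^{(i)}$ are likewise independent and uniformly sub-Gaussian, with mean $va_\iota>\iota/L$. The Chernoff bound gives $c_1>0$, independent of $n$ and $d$, such that
\[
\Pp\big(\ip{V_{n+1}}{\tilde\theta_n}<\iota d/L\big)\le e^{-c_1d},\qquad
\Pp\Big(\sum_i\tilde\theta^{(i)}_n\le0\Big)\le e^{-c_1d}.
\]
The processes $\theta$ and $\tilde\theta$ agree until an event of the first kind occurs. Hence $\Pp(\sum_i\theta_n^{(i)}>0)\ge1-(n+1)e^{-c_1d}$, and \eqref{eq:sym} gives $T_d\ge e^{c_1d}/10-1$.
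\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:linear}}]
By Theorem~\ref{thm:threshold}(ii) we have $m\ge m_*$, and $m_*\ge L(K-k)^2/(16K)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Apply the construction of Section~\ref{sec:aux} with $L':=\min\{L,\beta\varepsilon^2/9\}$ in place of $L$. Then $\sigma\le\varepsilon/(3\sqrt K)$. With $a_1:=\sqrt\lambda\sigma\le1$ and $a_2:=\sigma/\varepsilon\le1$, the gain factors as $A=A_1A_2$, where
\[
A_1(g)=\frac1{1+a_1g},\qquad A_2(g)=1-\frac{K-1}K\cdot\frac{a_2g}{1+a_2g}.
\]
Let $\delta_0:=a_1+\frac{K-1}Ka_2$. Then $1-A(g)\le\delta_0g$, and
\begin{align*}
A(1)-A(2)&=A_2(1)\big(A_1(1)-A_1(2)\big)+A_1(2)\big(A_2(1)-A_2(2)\big)\\
&\ge\frac12\cdot\frac{a_1}6+\frac13\cdot\frac{K-1}K\cdot\frac{a_2}6\ \ge\ \frac{\delta_0}{18}.
\end{align*}
Thus \eqref{eq:N} holds with $\delta=\delta_0/18$ and the absolute constants $q=1$ and $p=\gamma_1/36$. Condition \eqref{eq:adm} holds because $K\ge1$ and $K\varepsilon^2\le3/2$. Moreover,
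\[
\frac{\delta_0^2}\mu\ge\frac{\lambda\sigma^2}{K^2\varepsilon^4}\cdot\frac{KL'}m=\frac{\lambda L'^2}{K^2\varepsilon^4\beta m}\ge\frac\Lambda{81},
\qquad|\theta_n|^2=\frac{\mu|x_n|^2}{\beta m}.
\]
Lemma~\ref{lem:trap} now gives the theorem, with $\mathcal H=\{\bar y>0\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:order}}]
The lower bound follows from Theorem~\ref{thm:exact} and \eqref{eq:sym}, since $F$ is even. The upper bound is Lemma~\ref{lem:upper} with $a=1$ and $\mathcal E=\sqrt\lambda$. To compare the exponents, use $2\eta/3\le m\le\eta$ and $1\le K\le1+1/\varepsilon$. If $\lambda\le\varepsilon^2$ and $\beta\le L/\varepsilon^2$, then $K\le2$ and $\Lambda\ge\beta\lambda/(4m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
There is $g_0\in(0,1)$ with $A(g_0/\sigma)<1$. Since $A(g)\to1$ as $g\to0$, some $q=2^{-i}g_0/\sigma$ with $i\ge1$ has $\delta:=A(q)-A(2q)>0$. As $2q\sigma<1$, both \eqref{eq:N} and \eqref{eq:adm} hold for sufficiently small $p$. The numbers $p,q,\delta$ depend only on $\varphi,\beta,L$. Lemma~\ref{lem:trap} applies when $m\le m_0:=KL\delta^2/C'$, and \eqref{eq:sym} gives the result with $c_0=c'KL\delta^2$.
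\end{proof}

\section{Conclusion and Discussion}

Element-wise taming and boosting can create metastability that is absent from the objective, from the Langevin SDE and from the noiseless exact-gradient iteration. If rapid mixing on convex problems is to be guaranteed, Corollary~\ref{cor:linear} leaves room only for a relative variation in slope of order $\sqrt{m/(KL)}$.

Some questions remain. Theorem~\ref{thm:threshold} does not cover the window $m_*\le m\le m_*/(1-\omega)$. For exact gradients we locate the threshold only up to a factor depending on $\beta,\varepsilon,L$, and the constants in Lemma~\ref{lem:trap} are far from optimized. We have also followed \cite{LS} in keeping the regularizer outside the rule $\varphi$, and have not treated algorithms that tame the two together.

\appendix
\section{Auxiliary Results}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:rule}}]
Write $l=\sqrt\lambda\le1/2$. For $g\ge0$,
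\[
\varphi_{\lambda,\varepsilon}(g)=\frac{1-l\varepsilon-l^2}{1-l\varepsilon}\cdot\frac g{1+lg}+\frac l{1-l\varepsilon}\cdot\frac g{\varepsilon+g},
\]
which is a positive combination of increasing concave functions. Also
\[
\varphi_{\lambda,\varepsilon}(g)-g=\frac l{1+lg}\Big(\frac g{\varepsilon+g}-g^2\Big),
\]
and the bracket lies in $[-1,1]$ for $g\in[0,1]$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:moment}}]
Unrolling \eqref{eq:alg} writes $\theta_n$ as a sum of three terms: $(1-\lambda m)^n\theta_0$, a vector of norm at most $K\sqrt d/m$, and a centred Gaussian vector with covariance at most $2I/(\beta m)$. This gives the moment bound. The kernel is Feller, so the Krylov--Bogoliubov argument yields an invariant law with the same bound. It is unique because the transition density is everywhere positive.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:noiseless}}]
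This is the usual conditional-gradient argument, with a Lyapunov function of the type used in \cite{CLLL}. Redefine $\varphi$ outside $[-1,1]$ to have slope $K$, which does not change the iteration. Let $\Phi(g)=\sum_i\int_0^{g^{(i)}}\varphi$ and $\Omega(\theta)=\Phi^*(m\theta)/m$, where $\Phi^*$ is the convex conjugate. Then $\Omega$ is finite and $(m/K)$-strongly convex.

The point $\hat\theta_n:=-\varphi(G(\theta_n))/m$ minimizes $\ip{G(\theta_n)}\cdot+\Omega$, and $\theta_{n+1}=(1-\lambda m)\theta_n+\lambda m\hat\theta_n$. Add the smoothness inequality for $F$ to the strong convexity inequality for $\Omega$. The quadratic terms have a nonpositive sum because $\omega<1$. With $J=F+\Omega$, we obtain
\[
J(\theta_{n+1})\le(1-\lambda m)J(\theta_n)+\lambda m\big[F(\theta_n)+\ip{G(\theta_n)}{\hat\theta_n-\theta_n}+\Omega(\hat\theta_n)\big].
\]
The bracket is at most $\min J$ by convexity of $F$. So $J(\theta_n)-\min J$ decays geometrically, and $J$ is strongly convex.
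\end{proof}

The following is the standard exponential bound for reflected random walks.

\begin{lemma}\label{lem:walk}
Let $Z_0=0$ and $Z_{n+1}=(Z_n+I_{n+1})_+$, where $(I_n)$ is adapted and $\E[e^{aI_{n+1}}\mid\mathcal F_n]\le1$ for some $a>0$. For $z>0$ we have $\Pp(\max_{n\le n_*}Z_n>z)\le n_*e^{-az}$. If the $I_n$ are i.i.d., then also $\Pp(Z_n>z)\le e^{-az}$ for every $n$.
\end{lemma}

\begin{proof}
We have $Z_n=\max_{0\le i\le n}(I_{i+1}+\dots+I_n)$. For each $i<n_*$, apply the maximal inequality to the nonnegative supermartingale $e^{a(I_{i+1}+\dots+I_n)}$, $n\ge i$, and take a union bound. In the i.i.d.\ case, reversing the increments shows that $Z_n$ has the law of $\max_{0\le i\le n}(I_1+\dots+I_i)$, so one application suffices.
\end{proof}

\section{Proofs of Lemmas in Section~\ref{sec:proofs}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contract}}]
Let $z=\theta-\theta'$, $g=G(\theta,x)-G(\theta',x)$ and $\vartheta=1-\lambda m$. Then $\Psi_x(\theta)-\Psi_x(\theta')=\vartheta z-\lambda Dg$ for a diagonal matrix $D$ with entries in $[k,K]$. By cocoercivity,
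\[
\ip z{Dg}\ge\frac{K+k}{2L}|g|^2-\frac{K-k}2|z||g|.
\]
Using $|Dg|^2\le K(K+k)|g|^2$, and then maximizing over $|g|$, we get
\begin{align*}
|\vartheta z-\lambda Dg|^2&\le\vartheta^2|z|^2+\lambda\vartheta(K-k)|z||g|-\lambda\frac{K+k}L(1-\omega)|g|^2\\
&\le\vartheta^2|z|^2\Big(1+\frac{2\lambda m_*}{1-\omega}\Big).
\end{align*}
The claim follows from $\vartheta\sqrt{1+2a}\le\vartheta+a$ for $a\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shift}}]
Run two copies from $\theta$ and $\theta'$ with the same data and noise. After $n$ steps, their distance is at most $\varrho:=e^{-\lambda\Delta n}|\theta-\theta'|+b/\Delta$.

In each of the next $n_0$ steps, add a shift to the second copy. The shift is the projection of the difference of the two $\Psi$-images onto the centred ball of radius $\lambda b+\varrho/n_0\le2\lambda\Delta\varrho$. Each step then lowers the distance by at least $\varrho/n_0$ or makes it zero. Hence the copies agree at time $n+n_0$.

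Each shift is determined by the data up to that step and by the earlier shifted noise. By the chain rule, the relative entropy of the data and shifted noise, with respect to the data and unshifted noise, is at most
\[
n_0\,\frac{(2\lambda\Delta\varrho)^2}{4\lambda/\beta}\le2\beta\Delta\varrho^2.
\]
The data-processing inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:upper}}]
Since $\lambda aL\le1-\lambda m$, cocoercivity shows that $\theta\mapsto(1-\lambda m)\theta-\lambda aG(\theta,x)$ is $(1-\lambda m)$-Lipschitz. So Lemma~\ref{lem:shift} applies with $\Delta=m$ and $b=2\mathcal E\sqrt d$. Set
\[
B=16\beta\mathcal E^2d/m,\qquad p_0=\tfrac12e^{-B-1},\qquad J=\lceil3/p_0\rceil.
\]
Let $n$ be the least nonnegative integer with $4\beta m(32JR)^2e^{-2\lambda mn}\le1$. Then $n+n_0\le C(\ell_d+B)/(\lambda m)$. For two points of norm at most $16JR$, the relative entropy in Lemma~\ref{lem:shift} is at most $B+1$. By the Bretagnolle--Huber inequality, chains started at these points can be made to agree after $n+n_0$ steps with probability at least $p_0$.

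Start one chain in the cube and one from $\Pi$. Couple them maximally over each of $J$ successive periods of length $n+n_0$. By Remark~\ref{rem:moment} and Markov's inequality, the probability that either chain has norm above $16JR$ at the start of some period is at most $1/8$. The chains thus fail to meet with probability at most $1/8+(1-p_0)^J<1/4$. Therefore $T(F)\le J(n+n_0)$, which gives the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
Fix a block and omit its index. Primes on $s,t,\Theta$ denote values at time $n+1$, and expectations are conditional on $\mathcal F_n$. When $\bar y_n\ge qw$, the gradient of $U$ in this block is $\rho(s)\be+\alpha\bff$, where
\[
\rho(s):=\frac{q-p}2+\frac{q+p}2\Hub_w'(s)\in[-p,q].
\]
In particular $\rho=-p$ for $s\le-w$, and $\rho=q$ for $s\ge w$. By \eqref{eq:x},
\begin{equation}\label{eq:st}
s'=(1-h\mu_n)s-hS+\sqrt{10h}\,\zeta,\qquad t'=(1-h\mu_n)t+hQ+\sqrt{10h}\,\tilde\zeta.
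\end{equation}
Here $S=\ip\be{\phi(\rho\be+\alpha\bff)}$ and $Q=-\ip\bff{\phi(\rho\be+\alpha\bff)}$. The standard normal variables $\zeta$ and $\tilde\zeta$ are the components of the block's noise along $\be/\sqrt5$ and $\bff/\sqrt5$. At $\alpha=0$, the quantities $S$ and $Q$ become
\[
S_0=\rho\big(4A(2|\rho|)+A(|\rho|)\big),\qquad Q_0=2\rho\big(A(|\rho|)-A(2|\rho|)\big).
\]
Since $\phi$ is $1$-Lipschitz, $|S-S_0|\le4\alpha$ and $|Q-Q_0|\le5\alpha$. Together with $A(2p)\ge4/5$ and $\alpha\le p/60$, this gives
\begin{equation}\label{eq:S}
|S|\le6q\ \text{ for all }s,\qquad S\le-p\ \text{ for }s\le-w.
\end{equation}

Let $\mathcal B:=\E[\Gamma(s')-\Gamma(s)-\Gamma'(s)(s'-s)]$, which is nonnegative by convexity. By \eqref{eq:st},
\[
\E\Theta'=(1-h\mu_n)\Theta+h\big(Q-\Gamma'(s)S\big)+\mathcal B-h\mu_n\big(s\Gamma'(s)-\Gamma(s)\big).
\]
Since $\Gamma'$ is constant on each side of $[-w,w+1]$, we have $0\le s\Gamma'(s)-\Gamma(s)\le(w+1)\delta/5$. The last term is therefore at least $-h\nu/5$. Replacing $Q,S$ by $Q_0,S_0$ costs at most $6h\alpha=h\nu/2$. It remains to prove
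\begin{equation}\label{eq:goal}
Q_0-\Gamma'(s)S_0+\mathcal B/h\ge2\nu.
\end{equation}

If $s\ge w$, then $Q_0\ge2q\delta$ and $\Gamma'(s)S_0\le q\delta$. Since $q\delta\ge2\nu$, \eqref{eq:goal} follows.

If $s\le-w$, then $Q_0\ge-2p(1-A(2p))\ge-2\nu$ and $-\Gamma'(s)S_0\ge4p\gamma_q\delta=4\nu$. Again \eqref{eq:goal} follows.

Finally, let $|s|<w$. Then $Q_0\ge-2\nu\ge-q\Gamma'(s)$ and $S_0\le5q$, so $Q_0-\Gamma'(s)S_0\ge-6q\Gamma'(s)$. On $[s,s+1]$ we have $\Gamma''=\kappa_q\Gamma'\ge\kappa_q\Gamma'(s)$. Hence the nonnegative integrand in $\mathcal B$ is at least $\kappa_q\Gamma'(s)h/2$ whenever $s'-s\ge\sqrt h$. By \eqref{eq:st}, \eqref{eq:S}, $\mu w\le q$ and $h\le1$,
\[
s'-s\ge\sqrt h\,\big(\sqrt{10}\,\zeta-7q\big).
\]
The definition of $\kappa_q$ now gives $\mathcal B\ge7qh\Gamma'(s)$. The left side of \eqref{eq:goal} is thus at least $q\Gamma'(s)\ge2\nu$.

Averaging over the blocks proves the lemma.
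\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trap}}]
Since $\mu\le\delta^2/C'\le1/C'$, Lemma~\ref{lem:drift} applies when $C'$ is large. Let $\tau:=\inf\{n:\bar y_n<qw\}$, and let $n_*$ be a positive integer. We control the two coordinates of the valleys up to and including time $\tau$.

\emph{Along the valleys.} Let $D_{n+1}:=\bar\Theta_{n+1}-\E[\bar\Theta_{n+1}\mid\mathcal F_n]$. Since $|\bff+\Gamma'\be|^2\le6$, the function $\bar\Theta$ is $\sqrt{6/N}$-Lipschitz in $x$. Gaussian concentration gives $\E[e^{-aD_{n+1}}\mid\mathcal F_n]\le e^{6a^2h/N}$. Define
\[
Z_0=0,\qquad Z_{n+1}=(Z_n-h\nu/2-D_{n+1})_+.
\]
We claim that $\bar\Theta_n\ge M-Z_n$ for $n\le\tau$. This holds at $n=0$. If it holds at some $n<\tau$, then Lemma~\ref{lem:drift} and $\mu M=\nu/2$ give
\[
\bar\Theta_{n+1}\ge(1-h\mu_n)(M-Z_n)+h\nu+D_{n+1}\ge M-Z_n+h\nu/2+D_{n+1}\ge M-Z_{n+1}.
\]
Lemma~\ref{lem:walk} with $a=\nu N/12$ yields
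\begin{equation}\label{eq:Z}
\Pp\Big(\max_{n\le n_*}Z_n>M/2\Big)\le n_*\exp\Big(-\frac{\nu^2N}{48\mu}\Big).
\end{equation}

\emph{Across the valleys.} Let $\zeta^j_{n+1}$ be the component of the $j$th block of $\xi_{n+1}$ along $\be/\sqrt5$, and define
\[
Y_0^j=0,\qquad Y^j_{n+1}=\big(Y^j_n-hp-\sqrt{10h}\,\zeta^j_{n+1}\big)_+.
\]
We claim that $-s_n^j\le w+7q+Y_n^j$ for $n\le\tau$. Indeed, for $n<\tau$, \eqref{eq:st} and \eqref{eq:S} give
\[
-s^j_{n+1}+\sqrt{10h}\,\zeta^j_{n+1}\le
\begin{cases}-s_n^j-hp&\text{if }s_n^j\le-w,\\ w+7q-hp&\text{if }s_n^j>-w,\end{cases}
\]
and the claim follows by induction. The processes $Y^j$ are independent. Lemma~\ref{lem:walk} with $a=p/5$ gives $\Pp(Y^j_n>z)\le e^{-pz/5}$, and hence $\E e^{pY_n^j/10}\le2$. Since $\alpha M=\nu^2/(24\mu)$, the Chernoff bound gives
\begin{equation}\label{eq:Y}
\Pp\Big(\max_{n\le n_*}\bar Y_n>\frac{\alpha M}{2q}\Big)\le n_*\Big(2\exp\Big(-\frac{p\nu^2}{480\,q\mu}\Big)\Big)^N.
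\end{equation}

\emph{No exit.} Since $\Gamma(0)=0$, $0\le\Gamma'\le1$ and $\alpha\le(q-p)/2$, every block satisfies
\[
y=\alpha\Theta+\frac{q-p}2s-\alpha\Gamma(s)\ge\alpha\Theta-\frac q2(-s)_+.
\]
Outside the events in \eqref{eq:Z} and \eqref{eq:Y}, we therefore have, for all $n\le\min\{\tau,n_*\}$,
\[
\bar y_n\ge\frac{\alpha M}2-\frac q2\Big(w+7q+\frac{\alpha M}{2q}\Big)=\frac{\nu^2}{96\mu}-\frac q2(w+7q).
\]
Recall that $\nu^2/\mu=(p\gamma_q)^2\delta^2/\mu$. The right side is thus at least $qw$ when $C'$ is large. This rules out $\tau\le n_*$. On the same event, for all $n\le n_*$, we have $\bar y_n>0$ and
\[
|x_n|\ge\sqrt{N/6}\ \bar\Theta_n\ge\sqrt{N/6}\ \frac{\nu}{4\mu}.
\]

For large $C'$, the bounds in \eqref{eq:Z} and \eqref{eq:Y} sum to at most $2n_*e^{-2c''\delta^2N/\mu}$, where $c''>0$ depends only on $p$ and $q$. Take $n_*=\lfloor e^{c''\delta^2N/\mu}\rfloor$, and increase $C'$ so that this sum is at most $1/10$. Since $N\ge d/3$, the lemma follows.
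\end{proof}

\end{document}
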